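\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\allowdisplaybreaks[1]

\begin{document}

\title{Sharp Order Reduction for Stiff Linear Differential Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Validated methods for differential inclusions replace a measurable input by a bounded input with $p$ parameters on each of $N$ time steps. We determine their best error, uniformly in the stiffness, on single-input linear systems in $\R^n$ whose logarithmic supremum norm is nonpositive. For linear spaces of inputs and for step functions with free knots, with a fixed amplitude bound and $n$ at least a constant times $p$, the optimal worst-case error on $[0,1]$ has exact order $\min\{1,n/(pN)\}$. Piecewise constant inputs attain it. The key step is the inequality $\int_0^\infty\|Ae^{tA}\|_\infty\,dt\le Cn$ for every real matrix of this class. For nonlinear drifts, these schemes have no convergent error bound that is uniform in the stiffness, already in $\R^3$.
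\end{abstract}

\section{Introduction}

In this paper, we study the limits of error estimates for the differential inclusion given by
\begin{equation}\label{sys}
 \dot x(t)=f(x(t))+\sum_{i=1}^m g_i(x(t))\,v_i(t),\qquad |v_i(t)|\le V_i,\qquad x(0)=x_0\in\R^n,
\end{equation}
on an interval $[0,T]$. Its \emph{reachable set} is
\[
 R(t)=\{x(t)\mid x(\cdot)\text{ solves \eqref{sys} for some measurable }v(\cdot)\}.
\]
Our interest is in \emph{stiff} systems, for which the Lipschitz constant $L$ of $f$ is large although the logarithmic norm of $Df$ is not. Compartment models with fast exchange rates and finite-difference discretizations of diffusion are typical examples.

Gonzalez \v{Z}ivanovi\'c and Collins \cite{ZC} enclose $R(t)$ as follows. On each step of length $h$ they replace $v$ by a finitely parametrised input $w$, and they enlarge the resulting set by a rigorous bound for the error. The approach builds on \cite{GK} and was developed further in \cite{ZCG}. Their estimates use the logarithmic norm associated with the supremum norm, but they also contain $L$. Consider the simplest case,
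\begin{equation}\label{lin}
 \dot x=Ax+bv,\qquad |v|\le1,\quad x(0)=0,\qquad \lambda(A)\le0,\quad \|b\|\le 1,
\end{equation}
where $\lambda$ is the logarithmic norm and $L=\|A\|$. Summed over $[0,T]$, the local bounds of \cite[Section 4.2]{ZC} for zero, constant and affine inputs $w$ are
\begin{equation}\label{old}
 T,\qquad 2TLh,\qquad \frac{7\,TL^2h^2}{8\,(1-hL/2)}\quad(hL<2).
\end{equation}
The first does not tend to zero with $h$, and the other two are no better than the first once $hL\ge1$. It is remarked in \cite{ZC} that the logarithmic norm cannot be applied directly at higher order. We ask how far $L$ can be removed, by a better analysis or by a better choice of inputs.

Inclusions satisfying a one-sided Lipschitz condition have been treated by explicit \cite{DF}, implicit \cite{BR} and semi-implicit \cite{Ri} Euler schemes. The convergence estimates there involve a bound or a modulus of continuity of the right-hand side, and these grow with $\|A\|$. For differential equations, the loss of order on stiff problems is classical \cite{PR}.

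We prove the following. Suppose a scheme has $N$ steps, and that its inputs satisfy $|w|\le r$ and have $p$ parameters per step, in the sense of Definition~\ref{size}. This includes polynomials, sinusoids of fixed frequencies and step functions.
\begin{itemize}
\item For $n\ge32r^2p$, the least worst-case error of such a scheme on the systems \eqref{lin} is
\[
 T\min\Bigl\{1,\frac{n}{pN}\Bigr\},
\]
up to factors depending only on $r$ (Theorem~\ref{main}). So $L$ can be removed completely, and the dimension takes its place. The order is then one, and piecewise constant inputs are optimal up to a constant factor.
\item The upper bound $O(nh)$ extends to \eqref{sys} when $f(x)=Ax+f_0(x)$, $\lambda(A)\le0$, and $f_0$ and the $g_i$ are bounded and Lipschitz (Theorem~\ref{upper}).
\item If also $\|A\|\le L$ in \eqref{lin}, the optimal error on a uniform grid has order $\min\{T,nh,Lh^2\}$. This holds for fixed $p,r\ge3$, once $n$ and $Lh$ exceed constants depending on $p$ and $r$ (Corollary~\ref{withL}).
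\item For nonlinear $f$ with $\lambda(Df)\le0$, these schemes do not converge uniformly in $L$, even for $n=3$ (Theorem~\ref{nonlin}).
\end{itemize}

Most of the work goes into showing that the lower bound has the right dependence on $n$. This rests on the inequality
\begin{equation}\label{key}
 \cV(A):=\int_0^\infty\|Ae^{tA}\|\,dt\le C_0\,n\qquad\text{for all real $A$ with }\lambda(A)\le0
\end{equation}
(Theorem~\ref{variation}). In particular, the distribution of a continuous-time Markov chain on $n$ states travels a total distance $O(n)$ in total variation, whatever its rates are. Our absolute constant $C_0$ is very large.

The closest results to \eqref{key} that we know are the following. Dmitriev and Dynkin \cite{DD} showed that the eigenvalues $z$ of an $n$-state Markov generator satisfy $|\mathrm{Im}\,z|\le\cot(\pi/n)\,|\mathrm{Re}\,z|$. This gives a linear bound for a single mode, and our lower bound uses a signed version of their extremal cycle. For reversible generators, a linear bound for $\cV$ follows from the nonnegativity theorem of Micchelli and Willoughby \cite{MW}; see also \cite{AG}. Aldous and Shepp \cite{AS} proved, by a martingale argument, the related fact that an $n$-state chain cannot keep time with relative variance below $1/n$. To our knowledge, \eqref{key} is new for general matrices, which may be far from normal and may have many time scales. Finally, an example of Pierre (see \cite{Sc,Bo}) shows that solutions of a nonlinear equation which is dissipative in the supremum norm need not depend continuously on weakly convergent inputs. Theorem~\ref{nonlin} uses the same mechanism to separate whole reachable sets.

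Section~\ref{Prel} fixes notation and proves a martingale estimate. Section~\ref{Sch} defines the schemes and their error. In Section~\ref{Var} we prove \eqref{key}, and in Section~\ref{IAS} we derive the upper and lower error estimates. Section~\ref{Gen} shows that they do not extend to nonlinear drifts or to the Euclidean logarithmic norm. Section~\ref{Con} lists what remains open.

\section{Preliminaries}\label{Prel}

Throughout, $\|\cdot\|$ is the supremum norm of a vector or the induced norm of a matrix, and $a^+=\max\{a,0\}$. The logarithmic norm of a real matrix is
\[
 \lambda(A)=\max_i\Bigl\{a_{ii}+\sum_{j\ne i}|a_{ij}|\Bigr\}.
\]
If $\lambda(A)\le0$, then $\|e^{tA}\|\le1$ for $t\ge0$. More generally, if $\lambda(Df)\le0$ everywhere, then the distance between two solutions of $\dot x=f(x)+bv(t)$ with the same input is nonincreasing; see \cite{So}.

A \emph{generator} is a $d\times d$ matrix $Q$ with nonnegative off-diagonal entries and zero row sums. It defines a right-continuous Markov chain $X$ on $\{1,\dots,d\}$ with transition matrices $e^{tQ}$. A principal submatrix of $Q$ describes the chain killed on leaving the corresponding set of states. For any vector $\phi$, the process $(e^{(t-s)Q}\phi)_{X_s}$, $0\le s\le t$, is a martingale.

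We need to know that a bounded martingale cannot make many large gains, even on intervals chosen with hindsight. The supremum of the sums below is known as the upward truncated variation \cite{Lo}. We include a proof of the estimate for completeness.

\begin{lemma}\label{trunc}
Let $M$ be a martingale on a compact interval, right-continuous with left limits, with $|M|\le1$. Let $\delta>0$. For any random finite family of disjoint intervals $[a,a')$,
\[
 \EE\sum\,(M_{a'-}-M_a-\delta)^+\le\frac1{2\delta}.
\]
The endpoints need not be stopping times.
\end{lemma}

\begin{proof}
Fix a finite deterministic grid, and let $\xi_1,\xi_2,\dots$ be the increments of $M$ on it. Put $Y_0=0$, let $Y_k$ be the point of $[0,\delta]$ nearest to $Y_{k-1}+\xi_k$, and let $U_k=(Y_{k-1}+\xi_k-\delta)^+$. Then
\[
 \xi_k\le Y_k-Y_{k-1}+U_k,\qquad Y_k^2+2\delta U_k\le(Y_{k-1}+\xi_k)^2 .
\]
By the first inequality, $\sum(M_{a'}-M_a-\delta)^+\le\sum_kU_k$ for every family of non-overlapping intervals with endpoints on the grid. By the second, and since $\EE\,Y_{k-1}\xi_k=0$, we have $2\delta\,\EE\sum_kU_k\le\EE\sum_k\xi_k^2\le1$. Now replace the endpoints of each $[a,a')$ by the first and last grid points in it, omitting intervals with no grid point. Let the mesh tend to zero and apply Fatou's lemma.
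\end{proof}

\section{Approximation Schemes}\label{Sch}

Our lower bounds need only one input, so in this section $m=1$ and $V_1=1$. A \emph{scheme} consists of a grid $0=t_0<\dots<t_N=T$ and nonempty sets $W_k$ of measurable functions on $[t_k,t_{k+1}]$. It has \emph{amplitude} $r\ge1$ if $|w|\le r$ for all $w\in W_k$ and all $k$. Let $\widetilde R(t)$ be the set of states $y(t)$ reached by \eqref{sys} with inputs $w$ whose restriction to each step lies in $W_k$. The \emph{error} of the scheme on a given system is
\[
 E=\max_{k\le N}\ \sup_{x\in R(t_k)}\ \inf_{y\in\widetilde R(t_k)}\|x-y\| .
\]
We write $E_n$ for the supremum of $E$ over all systems \eqref{lin} in $\R^n$. Thus the scheme is fixed first, but the choice of $w$ from the sets $W_k$ may depend in any way on the system and on the point to be approximated.

\begin{definition}\label{size}
A scheme of amplitude $r$ has \emph{size} $p\in\{1,2,\dots\}$ if one of the following holds:
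\begin{itemize}
\item[(i)] each $W_k$ lies in a linear space of dimension at most $p$;
\item[(ii)] each function in each $W_k$ has total variation at most $2r(p-1)$.
\end{itemize}
\end{definition}

Polynomials of degree less than $p$ satisfy both conditions. Step functions with $p$ pieces and free knots satisfy (ii). The constant, affine and two-piece inputs of \cite{ZC} have $(p,r)=(1,1)$, $(2,5/2)$ and $(2,2)$ respectively.

The method of \cite{ZC} enlarges the computed set at step $k$ by a number $\epsilon_k$ with the following property: starting from any point of $R(t_k)$, the effect of any $v$ over the step is reproduced to within $\epsilon_k$ by some $w\in W_k$. If the input is additive and $\lambda(Df)\le0$, earlier errors are not amplified, so
\[
 E\le\epsilon_0+\dots+\epsilon_{N-1}.
\]
A lower bound for $E$ therefore applies to every valid formula for the local error, however it is derived.

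\section{Variation of the Linear Flow}\label{Var}

We first prove \eqref{key} for a generator $Q\ne0$ on $d$ states. Put
\[
 S(t)=\|Qe^{tQ}\|,\qquad \ell(t)=t\,S(t).
\]
The function $S$ is positive and nonincreasing. It decays exponentially, because the nonzero eigenvalues of $Q$ have negative real part (Gershgorin's theorem) and the eigenvalue $0$ is semisimple ($e^{tQ}$ is bounded).

The plan is as follows. If $\ell(t)$ is large, some bounded martingale gains at a definite rate along the loops of the chain. By Lemma~\ref{trunc}, many of these loops must be short. Short loops force the normalized resolvent trace $\nu$, defined below, to increase at the corresponding scale. Over all scales, $\nu$ can increase by at most $d$.

\subsection{The trace of the resolvent}

For a principal submatrix $Q'$ of $Q$ and $\mu>0$, let
\[
 \nu_{Q'}(\mu)=\tr\bigl(\mu(\mu I-Q')^{-1}\bigr).
\]
The empty matrix has trace $0$ and determinant $1$. We write
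\[
 \nu=\nu_Q,\qquad \Delta(\mu)=\nu(\mu)-\nu(\mu/256).
\]
The number $\nu(\mu)$ is the mean number of roots of the random spanning forest studied in \cite{AG}, although we shall not use this.

\begin{lemma}\label{trace}
Each $\nu_{Q'}$ is nondecreasing, with values in $[0,d]$. Moreover, for all $t,\mu>0$,
\begin{equation}\label{nuprime}
 \nu'(\mu)\ge\frac{S(t)}{2\,(\mu+S(t/2))^2}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\Gamma=\mu(\mu I-Q')^{-1}=\mu\int_0^\infty e^{-\mu s}e^{sQ'}ds$ is nonnegative, with row sums at most one. Its derivative in $\mu$ satisfies $\mu\Gamma'=\Gamma-\Gamma^2$. By the strong Markov property,
\[
 \Gamma_{ij}=\eta_{ij}\Gamma_{jj},\qquad \eta_{ij}=\EE_i\,e^{-\mu T_j},
\]
where $T_j\in[0,\infty]$ is the hitting time of $j$ for the killed chain. The factor $\eta_{ij}$ lies in $[0,1]$ and is nonincreasing in $\mu$. Hence $(\Gamma^2)_{jj}=\sum_i\Gamma_{ji}\Gamma_{ij}\le\Gamma_{jj}$, so $\Gamma'_{jj}\ge0$. This proves the first claim. It also gives $\Gamma'_{ij}\le\eta_{ij}\Gamma'_{jj}\le\Gamma'_{jj}$.

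Now take $Q'=Q$. The rows of $\Gamma'$ then sum to zero, so
\[
 \|\Gamma'\|=2\max_i\sum_j(\Gamma'_{ij})^+\le2\nu'(\mu).
\]
Since $\Gamma'=-Q(\mu I-Q)^{-2}$, we have $Qe^{tQ}=-\Gamma'\bigl((\mu I-Q)e^{tQ/2}\bigr)^2$. Taking norms gives \eqref{nuprime}.
\end{proof}

\subsection{Time spent in short loops}

We divide a time window $[a_1,\zeta)$ into \emph{blocks} by last exits. Given $a_k<\zeta$, put
\[
 j_k=X_{a_k},\qquad a_{k+1}=\sup\{s<\zeta\mid X_s=j_k\}.
\]
The states $j_k$ are distinct, so $a_{l+1}=\zeta$ for some $l\le d$. Each block $[a_k,a_{k+1})$ is a loop:
\begin{equation}\label{loop}
 X_{a_k}=X_{a_{k+1}-}=j_k .
\end{equation}
The sequence $\gamma=(j_1,\dots,j_l)$ is the loop erasure of the path. The product of determinants in the next proof is the one in Marchal's formula for the law of $\gamma$; see \cite{Ma} and \cite[Proposition 2.1]{AG}.

\begin{lemma}\label{blocks}
Let $\zeta$ be exponential with rate $\kappa$ and independent of $X$. Let $\tau_1,\dots,\tau_l$ be the lengths of the blocks of $[0,\zeta)$. For any initial state and any $\mu\ge256\kappa$,
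\[
 \EE\sum_k\tau_k\,e^{-\mu\tau_k}\le\frac1{256\,\kappa}+\frac{\Delta(\mu)}{\mu}.
\]
\end{lemma}

\begin{proof}
Fix a value $(j_1,\dots,j_l)$ of $\gamma$ with positive probability. Let $Q_k$ be $Q$ with the rows and columns $j_1,\dots,j_{k-1}$ deleted, and let $p_k(s)=(e^{sQ_k})_{j_kj_k}$. A path has this loop erasure exactly when it consists of a loop at $j_1$, a jump to $j_2$, a loop at $j_2$ avoiding $j_1$, and so on. This representation is unique. The joint density of $\gamma$ and the block lengths is therefore
\[
 \kappa\,\prod_{k<l}Q_{j_kj_{k+1}}\ \prod_{k\le l}e^{-\kappa\tau_k}p_k(\tau_k).
\]
So, given $\gamma$, the length $\tau_k$ has density $e^{-\kappa s}p_k(s)/G_k(\kappa)$, where by Cramer's rule
\[
 G_k(\mu)=\int_0^\infty e^{-\mu s}p_k(s)\,ds=\frac{\det(\mu I-Q_{k+1})}{\det(\mu I-Q_k)}.
\]
The product of the $G_k$ telescopes, and logarithmic differentiation gives
\begin{equation}\label{psi}
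 \psi(\mu):=-\sum_k\frac{G_k'(\mu)}{G_k(\mu)}=\frac{\nu(\mu)-\nu_{Q_{l+1}}(\mu)}{\mu}.
\end{equation}
The function $\psi$ is nonincreasing, since Laplace transforms of nonnegative functions are log-convex. Also $\psi(\kappa)=\EE[\zeta\mid\gamma]$. Using $e^{-\kappa s}\le1$ and $G_k(\kappa)\ge G_k(\mu)$, we get
\[
 \EE\Bigl[\sum_k\tau_ke^{-\mu\tau_k}\Bigm|\gamma\Bigr]\le-\sum_k\frac{G_k'(\mu)}{G_k(\kappa)}\le\psi(\mu).
\]
Since $\nu_{Q_{l+1}}$ is nondecreasing, \eqref{psi} gives $\mu\psi(\mu)-(\mu/256)\,\psi(\mu/256)\le\Delta(\mu)$. As $\mu/256\ge\kappa$, it follows that $\psi(\mu)\le\psi(\kappa)/256+\Delta(\mu)/\mu$. Average over $\gamma$ and use $\EE\zeta=1/\kappa$.
\end{proof}

\subsection{Estimate on a single time scale}

Call $t>0$ \emph{regular} if $S(t/4)\le8S(t)$. Call it \emph{low} if $\ell(t)\le2^{36}$ and \emph{high} otherwise. Define
\begin{equation}\label{mudef}
 \mu(t)=\begin{cases}256\,S(t)&\text{if $t$ is low},\\[\jot] 2^{-12}\,t\,S(t)^2&\text{if $t$ is high}.\end{cases}
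\end{equation}

\begin{lemma}\label{scale}
If $t$ is regular, then $\ell(t)\le2^{41}\Delta(\mu(t))$.
\end{lemma}

\begin{proof}
Write $\alpha=S(t)$, $\ell=t\alpha$ and $\mu=\mu(t)$. Regularity gives $S(t/2)\le8\alpha$. If $t$ is low, we integrate \eqref{nuprime} over $[\alpha,256\alpha]$ to obtain $\Delta(\mu)\ge\frac12(\frac19-\frac1{264})>2^{-5}$, which suffices.

Let $t$ be high. Choose a state $i$ and a vector $\phi$ with $\|\phi\|\le1$ and $(Qe^{tQ}\phi)_i=-\alpha$. Put $u(s)=e^{(t-s)Q}\phi$. Then $\dot u_i(0)=\alpha$, and for $0\le s\le t/2$,
\begin{equation}\label{ubounds}
 \|u(s)\|\le1,\qquad\|\dot u(s)\|\le8\alpha,\qquad\|\ddot u(s)\|\le S(t/4)^2\le64\alpha^2 .
\end{equation}
Start $X$ at $i$. Both $M_s=u_{X_s}(s)$ and $H_s=\dot u_{X_s}(s)$ are martingales, the latter because $\dot u(s)=e^{(t-s)Q}(-Q\phi)$. Let $\Omega_1$ be the event that $H_s\ge\alpha/2$ for all $s\le t/2$. Stop $H$ when it first drops below $\alpha/2$, or at time $t/2$. This gives $\alpha\le(1-\PP(\Omega_1))\,\alpha/2+8\alpha\,\PP(\Omega_1)$, so $\PP(\Omega_1)\ge1/15$.

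Set
\[
 J=\lceil2^{12}\ell\rceil,\qquad\kappa=8J/t,\qquad\delta=\alpha/(2\mu).
\]
Then $2^{15}\alpha\le\kappa\le2^{16}\alpha$ and $\mu=2^{-12}\ell\alpha\ge256\kappa$. Starting at time $0$, lay out $J$ consecutive windows. Their lengths $\zeta_1,\dots,\zeta_J$ are exponential with rate $\kappa$, independent of each other and of $X$. The total length $\Theta$ satisfies $\EE\Theta=t/8$ and $\EE\Theta^2\le t^2/32$. Hence
\[
 \EE[\Theta;\,\Theta\le t/2]\ge\EE\Theta-(2/t)\,\EE\Theta^2\ge t/16 .
\]
Let $\Omega_2=\Omega_1\cap\{\Theta\le t/2\}$. By independence,
\begin{equation}\label{theta}
 \EE[\Theta;\,\Omega_2]\ge t/240 .
\end{equation}

Divide every window into blocks. On $\Omega_2$, consider a block $[a,a')$ of length $\tau$ with $X_a=j$. By \eqref{loop}, \eqref{ubounds} and Taylor's theorem,
\[
 M_{a'-}-M_a=u_j(a')-u_j(a)\ge\tau H_a-32\alpha^2\tau^2\ge\delta\mu\tau-32\alpha^2\tau^2 .
\]
We use the inequality $2(y-1)^+\ge y(1-e^{1-y})\ge y-3ye^{-y}$ for $y\ge0$. Its first part is clear for $y\le1$, and follows from $1-e^{1-y}\le\min\{1,y-1\}$ for $y\ge1$. With $y=\mu\tau$ it gives
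\[
 (M_{a'-}-M_a-\delta)^+\ge\frac\alpha4\,\tau-\frac{3\alpha}4\,\tau e^{-\mu\tau}-32\alpha^2\tau^2 .
\]
Sum over all blocks and take the expectation on $\Omega_2$. By Lemma~\ref{trunc}, the left side contributes at most $1/(2\delta)=2^{-12}\ell$. On the right side, we use \eqref{theta} for the first term. For the second we apply Lemma~\ref{blocks} in each window, using the Markov property at the start of the window. For the third we use $\sum\tau^2\le\sum_k\zeta_k^2$. Since $J=\kappa t/8$, we obtain
\begin{align*}
 2^{-12}\ell&\ge\frac{\alpha t}{960}-\frac{3\alpha J}4\Bigl(\frac1{256\kappa}+\frac{\Delta(\mu)}\mu\Bigr)-\frac{64\alpha^2J}{\kappa^2}\\
 &=\frac\ell{32}\Bigl(\frac1{30}-\frac3{256}-\frac{3\kappa\Delta(\mu)}\mu-\frac{256\alpha}\kappa\Bigr).
\end{align*}
As $256\alpha/\kappa\le1/128$, this yields
\[
 \frac{3\kappa\Delta(\mu)}\mu\ge\frac1{30}-\frac3{256}-\frac1{128}-\frac1{128}>\frac1{256}.
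\]
Finally $\kappa/\mu\le2^{28}/\ell$, so $\ell\le3\cdot2^{36}\Delta(\mu)$.
\end{proof}

\subsection{Summation over all time scales}

\begin{theorem}\label{variation}
If $A$ is a real $n\times n$ matrix with $\lambda(A)\le0$, then
\[
 \cV(A)=\int_0^\infty\|Ae^{tA}\|\,dt\le C_0\,n,\qquad C_0=2^{50}.
\]
Moreover, for each $n\ge2$ there is such a matrix with $\cV(A)\ge2n/\pi$.
\end{theorem}

\begin{proof}
We begin with the generator $Q$, and consider only the times $t=4^k$, $k\in\mathbb Z$. The sum $\Sigma=\sum_k\ell(4^k)$ is finite, and $\cV(Q)\le3\Sigma$ because $S$ is nonincreasing. If $t$ is not regular, then $\ell(t)<\ell(t/4)/2$. Such times therefore contribute at most $\Sigma/2$.

Sort the regular times into groups, according to whether they are low or high, and according to the integer $a$ with $4^a\le\mu(t)<4^{a+1}$. By \eqref{mudef},
\begin{equation}\label{ellmu}
 \ell(t)=t\mu(t)/256\quad\text{for low $t$},\qquad\ell(t)=64\sqrt{t\mu(t)}\quad\text{for high $t$}.
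\end{equation}
Since $\ell$ is bounded, each nonempty group has a largest element $t^*$. Any other element is $t=4^{-j}t^*$ with $j\ge1$, and satisfies $t\mu(t)\le4^{1-j}t^*\mu(t^*)$. By \eqref{ellmu}, $\ell(t)\le2^{1-j}\ell(t^*)$. By Lemmas~\ref{scale} and~\ref{trace}, the group contributes at most
\[
 3\,\ell(t^*)\le3\cdot2^{41}\bigl(\nu(4^{a+1})-\nu(4^{a-4})\bigr).
\]
The differences on the right sum over $a$ to at most $5d$, and there are two groups for each $a$. Hence $\Sigma/2\le30\cdot2^{41}d$, and $\cV(Q)\le180\cdot2^{41}d\le2^{49}d$.

Now let $\lambda(A)\le0$, and put $c_i=-a_{ii}-\sum_{j\ne i}|a_{ij}|\ge0$. Define a generator $Q$ on the $2n$ states $(i,\varepsilon)$, $\varepsilon=\pm1$. From $(i,\varepsilon)$ the chain jumps to $(j,\varepsilon\operatorname{sign}a_{ij})$ at rate $|a_{ij}|$ for $j\ne i$, and to $(i,-\varepsilon)$ at rate $c_i/2$. The isometric embedding $(\iota x)_{(i,\varepsilon)}=\varepsilon x_i$ satisfies $Q\iota=\iota A$. Thus $\cV(A)\le\cV(Q)\le2^{50}n$.

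For the last claim, define the matrix $Z$ and the vector $\xi$ by
\begin{equation}\label{shift}
 Zx=(x_2,\dots,x_n,-x_1),\qquad\xi_j=e^{\mathrm i\pi(j-1)/n},\qquad\text{so that}\quad Z\xi=e^{\mathrm i\pi/n}\xi .
\end{equation}
The matrix $A=Z-I$ has $\lambda(A)=0$ and the eigenvalue $z=e^{\mathrm i\pi/n}-1$. The norm is at least the spectral radius, so $\cV(A)\ge|z|/|\mathrm{Re}\,z|=1/\sin(\pi/2n)\ge2n/\pi$.
\end{proof}

\section{Input-Affine Systems with a Stiff Linear Part}\label{IAS}

\subsection{Global error of $O(nh)$}

We consider \eqref{sys} with $f(x)=Ax+f_0(x)$. Let $x$ and $y$ be solutions from $x_0$ with inputs $v$ and $w$. We assume that, on a set containing both solutions, $f_0$ is bounded by $K_0$ and has Lipschitz constant $L_0$, and $g_i$ is bounded by $K_i$ and has Lipschitz constant $L_i$. Following \cite{ZC}, we put $K'=\sum_{i=1}^mV_iK_i$ and $L'=\sum_{i=1}^mV_iL_i$.

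\begin{theorem}\label{upper}
For any grid with steps of length at most $h$, if
\begin{itemize}
\item $\lambda(A)\le0$,
\item $|v_i|\le V_i$ and $|w_i|\le rV_i$ for all $i$, and
\item $\int_{t_k}^{t_{k+1}}(v_i-w_i)\,dt=0$ for all $i$ and $k$,
\end{itemize}
then the error is $O(nh)$, uniformly in $A$. More precisely, for all $t\in[0,T]$,
\[
 \|x(t)-y(t)\|\le\frac{(1+r)h}2\,\bigl(1+\cV(A)\bigr)\Bigl(K'+L'\bigl(\|x_0\|+T(K_0+K')\bigr)\Bigr)e^{(L_0+rL')T},
\]
and $\cV(A)\le C_0n$.
\end{theorem}

\begin{proof}
Let $F=f_0(x)+\sum_ig_i(x)v_i$, so that $\|F\|\le K_0+K'$. By variation of constants, $\dot x(t)=Ae^{tA}x_0+F(t)+\int_0^tAe^{(t-s)A}F(s)\,ds$. Hence
\begin{equation}\label{length}
 \int_0^T\|\dot x\|\,dt\le\bigl(1+\cV(A)\bigr)\bigl(\|x_0\|+T(K_0+K')\bigr).
\end{equation}
The function $\rho_i(t)=\int_0^t(v_i-w_i)\,ds$ vanishes on the grid, so $|\rho_i|\le(1+r)V_ih/2$. We have
\begin{align*}
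 x(t)-y(t)&=\int_0^te^{(t-s)A}\Bigl(f_0(x)-f_0(y)+\sum_i\bigl(g_i(x)-g_i(y)\bigr)w_i\Bigr)ds\\
 &\qquad+\sum_i\int_0^te^{(t-s)A}g_i(x)\,\dot\rho_i\,ds .
\end{align*}
The first line has norm at most $(L_0+rL')\int_0^t\|x-y\|\,ds$. After integration by parts, the second line is
\[
 \sum_i\Bigl(g_i(x(t))\rho_i(t)+\int_0^t\Bigl(Ae^{(t-s)A}g_i(x)-e^{(t-s)A}\frac{d}{ds}g_i(x)\Bigr)\rho_i\,ds\Bigr).
\]
Its norm is at most $\frac12(1+r)h\bigl((1+\cV(A))K'+L'\int_0^T\|\dot x\|\,ds\bigr)$. The result follows from \eqref{length}, Gronwall's inequality and Theorem~\ref{variation}.
\end{proof}

\subsection{Lower bound}

The next construction is a resonance. It oscillates too fast for the inputs of the scheme, and it persists for a number of steps proportional to $n$.

\begin{lemma}\label{resonance}
Consider a scheme with $N$ steps, amplitude $r$ and size $p$. Let $J$ be an integer with $1\le J\le N$, let $n\ge32r^2pJ$, and put
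\[
 \beta=\ln(12r),\qquad\tau=JT/(2N).
\]
There is a system \eqref{lin} in $\R^n$ with $\|A\|\le n^2\beta/\tau$ on which $E\ge\tau/(8\beta)$. In case (ii) of Definition~\ref{size}, the system depends only on $n$, $r$ and $\tau$.
\end{lemma}

\begin{proof}
Split the steps into $\lceil N/J\rceil\le2N/J$ runs of at most $J$ consecutive steps. Some run has length at least $\tau$. Let $t$ be the grid point at which it ends.

Put $\sigma=\beta/\tau$ and $j_*=\lfloor n\beta/(2\pi)\rfloor$. Since $n\beta\ge32\ln12$, we have $j_*\ge n\beta/8$. For $1\le j\le j_*$, let $\omega=\omega_j=\pi j/\tau$, so that $\omega\le n\sigma/2$. With $Z$ and $\xi$ from \eqref{shift}, define
\[
 q=\frac{\omega}{\sin(\pi/n)},\qquad A=qZ-\bigl(\sigma+q\cos(\pi/n)\bigr)I,\qquad b=\mathrm{Re}\,\xi .
\]
From $\tan(\pi/2n)\le2/n\le\sin(\pi/n)$ we get
\[
 \lambda(A)=\omega\tan(\pi/2n)-\sigma\le0,\qquad\|A\|\le2q+\sigma\le n^2\sigma .
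\]
Moreover $A\xi=(-\sigma+\mathrm i\omega)\xi$, so the first coordinate of the solution is
\begin{equation}\label{first}
 x_1(t)=\int_0^te^{-\sigma s}\cos(\omega s)\,v(t-s)\,ds .
\end{equation}
Take $v(t-s)=\cos\omega s$ for $0\le s\le\tau$, and $v=0$ elsewhere. Since $e^{2\mathrm i\omega\tau}=1$,
\begin{equation}\label{true}
 x_1(t)=\frac{1-e^{-\beta}}2\Bigl(\frac1\sigma+\frac\sigma{\sigma^2+4\omega^2}\Bigr)\ge\frac{11}{24\sigma}.
\end{equation}
We claim that $j$ can be chosen so that every input $w$ of the scheme satisfies
\begin{equation}\label{claim}
 \Bigl|\int_0^\tau e^{-\sigma s}\cos(\omega_js)\,w(t-s)\,ds\Bigr|\le\frac1{4\sigma}.
\end{equation}

In case (i), the functions $e^{-\sigma s}w(t-s)$ lie in a subspace of $L^2(0,\tau)$ of dimension at most $pJ$, and have norm at most $r/\sqrt{2\sigma}$. Let $\Pi$ be the orthogonal projection onto this subspace. The functions $\chi_j=\sqrt{2/\tau}\cos\omega_js$ are orthonormal, so $\sum_j\|\Pi\chi_j\|_{L^2}^2\le pJ$. Choose $j$ with $\|\Pi\chi_j\|_{L^2}^2\le pJ/j_*$. The left side of \eqref{claim} is then at most
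\[
 \sqrt{\frac\tau2}\,\frac r{\sqrt{2\sigma}}\,\sqrt{\frac{pJ}{j_*}}\le\frac r{2\sigma}\sqrt{\frac{8pJ}n}\le\frac1{4\sigma}.
\]

In case (ii), take $j=j_*$, so that $\omega\ge\pi n\sigma/8$. The variation of $w$ on the run is at most $2r(p-1)J+2r(J-1)=2rpJ-2r$. The function $e^{-\sigma s}\cos\omega s$ has a primitive bounded by $1/\omega$ on $s\ge0$. Integrating by parts, with two boundary terms of size at most $r/\omega$, bounds the left side of \eqref{claim} by
\[
 \frac{2rpJ}\omega\le\frac{16\,rpJ}{\pi n\sigma}\le\frac1{4\sigma}.
\]

This proves the claim. For the input $w$, the range $s>\tau$ contributes at most $re^{-\beta}/\sigma=1/(12\sigma)$ to \eqref{first}. So every $y\in\widetilde R(t)$ has $y_1\le1/(3\sigma)$. Comparison with \eqref{true} gives $E\ge1/(8\sigma)=\tau/(8\beta)$.
\end{proof}

\begin{theorem}\label{main}
For any grid with $N$ steps on $[0,T]$, if
\begin{itemize}
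\item the scheme has amplitude $r$ and size $p$, and
\item $n\ge32r^2p$,
\end{itemize}
then its worst-case error on the systems \eqref{lin} satisfies
\[
 E_n\ge\frac T{16\ln(12r)}\,\min\Bigl\{1,\frac n{64\,r^2pN}\Bigr\}.
\]
Conversely, consider the uniform grid with $N$ steps, and let $W_k$ consist of the step functions with $p$ equal pieces and values in $[-1,1]$. This scheme has size $p$, and for every $n$,
\[
 E_n\le T\min\Bigl\{1,\frac{1+C_0n}{pN}\Bigr\}.
\]
\end{theorem}

\begin{proof}
For the lower bound, apply Lemma~\ref{resonance} with $J=\min\{N,\lfloor n/(32r^2p)\rfloor\}$. For the upper bound, the input $w=0$ gives $E_n\le T$. Alternatively, let $w$ be the mean of $v$ on each of the $pN$ pieces. Apply Theorem~\ref{upper} with $h=T/(pN)$, $r=K'=1$ and $K_0=L_0=L'=0$.
\end{proof}

In case (ii), one system gives the lower bound for all grids with $N$ steps. For polynomials and step functions, the bound therefore also holds when the step sizes are adapted to the system.

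The condition $n\ge32r^2p$ might suggest that polynomials of high degree restore higher order in low dimension. They do not.

\begin{example}
Suppose the inputs are polynomials of degree less than $p$ with amplitude $r$. Let $[t-h,t]$ be any step, and extend all inputs by zero to negative times. Take
\[
 A=\operatorname{diag}(-q,-2q),\qquad b=(1,1),\qquad q=24rp^2/h .
\]
Then $2x_2(t)-x_1(t)=\int_0^\infty k(s)v(t-s)\,ds$, where $k(s)=2e^{-2qs}-e^{-qs}$ has integral zero. The input equal to $1$ on $[t-(\ln2)/q,\,t]$ and $0$ elsewhere gives the value $1/(4q)$. By Markov's inequality for polynomials, an input of the scheme satisfies $|w(t-s)-w(t-)|\le2rp^2s/h$ for $0<s<h$, and this is trivial for $s\ge h$. Since $\int_0^\infty s|k(s)|\,ds\le3/(2q^2)$, such an input gives a value at most $1/(8q)$. Hence $E_2\ge1/(24q)=h/(576\,rp^2)$.
\end{example}

\subsection{Error for a given Lipschitz constant}

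Let $E_{n,L}$ be the supremum of $E$ over the systems \eqref{lin} in $\R^n$ with $\|A\|\le L$. We can determine its order when $hL$ is large, which is the range not covered by \eqref{old}.

\begin{corollary}\label{withL}
For any $p$ and $r$ there are constants $c,C>0$ with the following property. On a uniform grid with step $h$, if
\begin{itemize}
\item the scheme has amplitude $r$ and size $p$, and
\item $n\ge32r^2p$ and $Lh\ge C$,
\end{itemize}
then $E_{n,L}\ge c\min\{T,nh,Lh^2\}$. Moreover, the scheme consisting of all quadratic polynomials with $|w|\le3$ satisfies, for all $n$ and $L>0$,
\[
 E_{n,L}\le\min\bigl\{T,\ 2(1+C_0n)h,\ 4h+12Lh^2\bigr\}.
\]
\end{corollary}

\begin{proof}
Let $n_0=\lceil32r^2p\rceil$, $\beta=\ln(12r)$ and $C=2n_0^2\beta$. Put $J=\lfloor\min\{N,\,n/n_0,\,Lh/C\}\rfloor\ge1$. Lemma~\ref{resonance}, applied in dimension $Jn_0\le n$, gives a system with $\|A\|\le CJ/h\le L$ and $E\ge Jh/(16\beta)$. Padding it with zeros proves the lower bound.

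For the upper bound, $w=0$ gives the first term. For the other two, let $w$ be the $L^2$ projection of $v$ onto the quadratics on each step. Expansion in Legendre polynomials and the Cauchy--Schwarz inequality give $|w|\le\sqrt{1+3+5}=3$. The second term now follows from Theorem~\ref{upper}.

For the third term we use a standard Poisson estimate, as in \cite{Ch}. The matrix $P=I+A/L$ has norm at most one, and $e^{sA}=\sum_k\pi_kP^k$ with $\pi_k=e^{-Ls}(Ls)^k/k!$. Differentiating in $s$ gives
\[
 \|Ae^{sA}\|\le\frac1s\sum_k\pi_k|k-Ls|\le\sqrt{L/s},\qquad\text{and so}\qquad\|A^3e^{sA}\|\le(3L/s)^{3/2}.
\]
At a grid point $t$ we have $x(t)-y(t)=\int_0^te^{(t-s)A}b\,(v-w)\,ds$. Every step contributes at most $4h$. On the step ending at $t-jh$, $j\ge1$, we may subtract a quadratic Taylor polynomial from $e^{(t-s)A}b$. The remainder has norm at most $(h^3/6)(3L/(jh))^{3/2}\le(Lh/j)^{3/2}$. Therefore
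\[
 \|x(t)-y(t)\|\le4h\Bigl(1+\sum_{j\ge1}\min\{1,(Lh/j)^{3/2}\}\Bigr)\le4h(1+3Lh).\qedhere
\]
\end{proof}

\section{Limits to Generalization}\label{Gen}

Theorem~\ref{upper} assumes that the stiff part of the drift is linear, and that the logarithmic norm is the one for the supremum norm. We show that neither assumption can be dropped.

Call a scheme \emph{compact} if each $W_k$ is relatively compact in $L^1$. Every scheme as in Definition~\ref{size} is compact, by Helly's theorem in case (ii). So is every scheme whose inputs depend continuously in $L^1$ on a parameter from a compact set.

\subsection{Nonlinear drift}

Let $\theta(s)=e^{-1/s}$ for $s>0$ and $\theta(s)=0$ otherwise. Then $0\le\theta'\le1$ and $0\le\theta(s)\le\min\{1,s^+\}$. For $q>0$, consider
\begin{equation}\label{nl}
\begin{aligned}
 \dot x_1&=-q(x_1-x_3)+v,\\
 \dot x_2&=-2q(x_2-x_3)-2v,\\
 \dot x_3&=\tfrac1{25}\,\theta\bigl(q(x_1-x_3)\bigr)\,\theta\bigl(q(x_2-x_3)\bigr),
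\end{aligned}
\qquad|v|\le1,\quad x(0)=0 .
\end{equation}
The Jacobian of the drift $f$ is a generator at every point. Thus $\lambda(Df)=0$ everywhere, and the Lipschitz constant is $L=4q$.

\begin{theorem}\label{nonlin}
There is an absolute constant $c>0$ such that, for the system \eqref{nl} with $qT\ge6$,
\begin{itemize}
\item every scheme with $N$ steps, amplitude $r$ and size $p$ in the sense of (ii) has $E\ge cT-rpN/(50q)$, and
\item every fixed compact scheme has $\liminf_{q\to\infty}E\ge cT$.
\end{itemize}
\end{theorem}

\begin{proof}
For $j=1,2$, put $\eta_j=q(x_j-x_3)$ and $k_j(t)=jqe^{-jqt}$. Let $*$ denote convolution on $[0,\infty)$. For any input $v$,
\[
 \eta_1=k_1*(v-\dot x_3),\qquad\eta_2=-k_2*(v+\dot x_3/2).
\]
Write $\bar\eta_1=k_1*v$ and $\bar\eta_2=-k_2*v$. Since $0\le\dot x_3\le1/25$,
\begin{equation}\label{compare}
 \bar\eta_j-0.04\le\eta_j\le\bar\eta_j .
\end{equation}

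Let $v$ have period $6/q$, with $v=1$ on the first five sixths of each period and $v=-1$ on the rest. Then $|\bar\eta_j|\le1$, and $\bar\eta_1\ge1-2e^{-5}\ge0.98$ at each downward switch. At time $s/q$ after the switch, with $s\le1$,
\[
 \bar\eta_1\ge1.98\,e^{-s}-1,\qquad\bar\eta_2\ge1-2e^{-2s}.
\]
For $0.45\le s\le0.55$ both bounds exceed $0.14$, so $\eta_1,\eta_2\ge0.1$ by \eqref{compare}. There are at least $qT/12$ complete periods in $[0,T]$. Hence $x_3(T)\ge cT$ with $c=\theta(0.1)^2/3000$.

Now let $y$ be the solution for any input $w$. We have $\theta(\eta_1)\theta(\eta_2)\le\min\{\eta_1^+,\eta_2^+\}\le\frac12(\eta_1+\eta_2)^+$. So \eqref{compare}, applied to $w$, gives
\begin{equation}\label{y3}
 y_3(T)\le\tfrac1{50}\,\|(k_1-k_2)*w\|_{L^1(0,T)} .
\end{equation}
The function $k_1-k_2$ is the derivative of $e^{-2qt}-e^{-qt}$, which vanishes at $0$ and has $L^1$ norm $1/(2q)$. Let $\var(w)$ be the total variation of $w$, including an initial jump from zero. Integration by parts bounds the right side of \eqref{y3} by $\var(w)/(100q)$. In case (ii) we have $\var(w)\le2rpN$, which proves the first claim.

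Since $\|k_1-k_2\|_{L^1}\le2$, we also have $y_3(T)\le\|w-w'\|_{L^1}/25+\var(w')/(100q)$ for any step function $w'$. For every $\epsilon>0$, the inputs of a compact scheme have a finite $\epsilon$-net of step functions in $L^1$. So $y_3(T)\to0$ as $q\to\infty$, uniformly over these inputs. This proves the second claim.
\end{proof}

For polynomials of fixed degree, or step functions with a fixed number of pieces, and for fixed amplitude, an error below $cT/2$ thus requires at least a constant times $LT$ steps. A restriction on $hL$, such as the one in \eqref{old}, is unavoidable for nonlinear drifts. A bound on $\|f\|$ does not help either. All solutions with inputs bounded by $r$ stay in the convex region $|\eta_1|,|\eta_2|\le r+1$, on which $f$ is bounded independently of $q$.

\subsection{The Euclidean logarithmic norm}

\begin{example}
The oscillator $\dot x_1=\omega x_2+v$, $\dot x_2=-\omega x_1$ has Euclidean logarithmic norm zero. Starting from the origin, $x_1(T)=\int_0^T\cos(\omega s)\,v(T-s)\,ds$. For $v(T-s)=\cos\omega s$ this tends to $T/2$ as $\omega\to\infty$. By the Riemann--Lebesgue lemma, it tends to zero uniformly over the inputs of a compact scheme. Hence $\liminf_{\omega\to\infty}E\ge T/2$, although the system is linear and $n=2$.
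\end{example}

\section{Concluding Remarks}\label{Con}

We have determined how far the Lipschitz constant can be removed from the error bounds of \cite{ZC}. If the stiff part of the drift is linear, with nonpositive logarithmic supremum norm, it can be replaced by a constant times the dimension, with global order one. Under the hypotheses of Theorem~\ref{main}, neither this order nor the linear dependence on the dimension can be improved. If the stiff part is nonlinear, no compact scheme has a convergent bound that is uniform in the stiffness.

We have not tried to optimize $C_0$, and the value $2^{50}$ is of no use in computation. For a given matrix one should use Theorem~\ref{upper} with an enclosure of $\cV(A)$. The best constant in \eqref{key} is at least $2/\pi$, and finding it is an open problem. We have also not determined the optimal error when $p$ is large compared with $n$. Finally, our lower bounds do not cover inputs with an unbounded frequency among their parameters, or linear spaces of inputs constructed from the matrix $A$.

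\end{document}
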